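\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Hubs and Capacity of Scale-Free Sequence Processing Neural Networks:\\ The Role of the Shortest Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the zero-temperature dynamics of Hebbian sequence processing networks on scale-free random graphs for any fixed number of time steps. The network size tends to infinity first, and then the degree scale $k$ and the number of patterns $p\gg k$. If a fixed fraction $L_0>0$ of the links is reciprocated, each neuron receives an echo of its own state with a quenched Gaussian strength. The echo puts a floor of order $L_0^2/k$ under the crosstalk variance, however large the degree of the neuron. For degree exponents $2<\gamma<5/2$, the hubs of a network with $L_0=0$ recall a sequence of any length forever. For $L_0>0$ we obtain the $t$-step capacity from a perfect cue, with its leading constant. Its exponent in $k$ decreases to $1/(2\gamma-4)$ as $t$ grows. For cues equal to a fixed multiple, at least one, of the loop-free stationary overlap, we locate the change from sustained recall to exponential decay within constant factors of $p=k^{1/(2\gamma-4)}L_0^{-(5-2\gamma)/(\gamma-2)}$.
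\end{abstract}

\maketitle

One lesson of the theory of complex networks is that a few highly connected nodes can govern a collective process. In scale-free (SF) networks \cite{BA} the fraction of nodes of degree $d$ decays as $d^{-\gamma}$. A sufficiently heavy tail abolishes the epidemic threshold \cite{PV} and sends the critical temperature of the Ising model to infinity \cite{Leone}.

Hubs have been credited with similar benefits in associative memories. In simulations of SF Hopfield networks, the best connected neurons retain a pattern more accurately than the rest \cite{MM,Torres}. Replica-symmetric theory predicts retrieval at every temperature when $\gamma\le3$ \cite{PC}, and in directed SF networks the correlation between in-degree and out-degree strongly affects performance \cite{NB}. L\"owe and Vermet proved lower bounds on the static capacity of power-law graphs with $\gamma>3$ and growing degrees \cite{LV}.

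Less is known about networks that store a sequence \cite{SK}. For full connectivity \cite{DCS} and for dense symmetric dilution \cite{Theumann}, the local field is found to be a signal plus Gaussian noise, without the retarded self-interaction of the Hopfield model. Zhang and Chen \cite{ZC} proposed a formula for the noise variance on dense graphs of nearly constant degree in terms of loopiness coefficients. They pointed out that their analysis does not reach SF networks. Chen \emph{et al.} \cite{Chen} treated general degree distributions by neglecting loops, and left the combination of the two effects open. Exact recursions for trajectory probabilities on sparse graphs are available \cite{Hatchett,NB,MC}, but to our knowledge no capacity law for sequences on SF networks with feedback has been obtained from them.

In this paper we determine how far hubs can improve sequence recall on SF random graphs, at zero temperature, large degree scale $k$, load $p\gg k$, and fixed times. The loop-free theory gives a neuron with $d$ inputs the noise variance $p/d$, so that a large enough hub never errs. We prove that, after a perfect cue, the correct variance from the second step on is
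\[
\frac pd+\frac{2}{\pi}\left(\frac{2\gamma-4}{2\gamma-3}\right)^2\frac{L_0^2}{k},
\]
where $L_0>0$ is the fraction of reciprocated links (Theorem \ref{th:main}). The second term is negligible in the networks of Ref.~\cite{ZC}. For $2<\gamma<5/2$ it turns an infinite capacity into a finite one, with limiting exponent $1/(2\gamma-4)$ in $k$ (Corollary \ref{cor:cap} and Theorem \ref{th:window}). We combine the trajectory recursion with a refined central limit theorem, a strategy that Kanoria and Montanari \cite{KM} used for majority dynamics on regular trees. The main additional tool is an inequality for the pair of opposite Hebbian couplings on one link (Lemma \ref{lem:walsh}).

The loopiness coefficient $L_n$ of Ref.~\cite{ZC} is the probability that a path closes into a loop of $n+2$ edges, and it is considered there for $n\ge1$. We add the coefficient $L_0$, the probability that a link $j\to i$ is accompanied by the link $i\to j$. Every undirected network has $L_0=1$, even if it is a tree.

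To vary $L_0$ at a fixed degree distribution, we give the $N$ neurons independent weights with $\Prob(w_i>z)=(k/z)^{\gamma-1}$ for $z\ge k$, where $\gamma>2$. Put $\pi_{ij}=\min\{1/2,\,w_iw_j/(N\E w)\}$. Independently for each pair, we place a two-way link with probability $L_0\pi_{ij}$, only the link $j\to i$ with probability $(1-L_0)\pi_{ij}$, or only the link $i\to j$ with probability $(1-L_0)\pi_{ij}$. For every $L_0$, the in-degree and the out-degree of neuron $i$ are asymptotically Poisson with mean $w_i$.

The network stores a cycle of $p$ patterns, whose entries $\xi_i^\mu=\pm1$, $\mu\in\mathbb Z_p$, are independent and unbiased. With $T_i$ the set of inputs of neuron $i$, the parallel dynamics is
\begin{equation}
s_i(t+1)=\sgn\Big(\sum_{j\in T_i}J_{ij}s_j(t)\Big),\qquad J_{ij}=\sum_{\mu}\xi_i^{\mu+1}\xi_j^\mu ,
\end{equation}
with ties settled by fair coins. The cue has overlap $m_0$: independently, $s_i(0)=\xi_i^0$ with probability $(1+m_0)/2$. Our order parameter $m_d(t)$ is the $N\to\infty$ limit of the average of $\xi_i^ts_i(t)$ over the neurons with $d$ inputs.

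This limit exists in probability and can be computed on a tree. Indeed, with directions forgotten, the network is a rank-one inhomogeneous random graph. Such graphs converge locally in probability to a mixed Poisson branching process with size-biased weights (Ref.~\cite{Hofstad}, Chap.~3). Following inputs backwards from a neuron with $d$ inputs therefore gives a tree whose root has $d$ children. Every other vertex has an independent number $D$ of children, where
\[
D\sim\mathrm{Poisson}(W),\qquad \Prob(W>z)=(k/z)^{\theta/2}\quad(z\ge k),\qquad \theta=2\gamma-4 .
\]
Each child feeds its parent, and is fed by it with probability $L_0$. The number $m_d(t)$ is the expectation of $\xi^ts(t)$ at the root.

Except in Proposition \ref{prop:free}, all further limits are taken along an arbitrary sequence with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad p/k\to\infty,\qquad \gamma,\ L_0,\ t\ \text{fixed}.
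\end{equation}
Constants $C$ may depend on the fixed quantities. We write $\|\cdot\|$ for the root mean square over pattern vectors and $|\cdot|$ for Euclidean length. The letters $Z,Z_0,Z_1,\dots$ denote independent standard Gaussians. The strength of the echo will be
\begin{equation}
b=L_0\chi,\qquad \chi=\sqrt{\frac2\pi}\,\E W^{-1/2}=\frac{\theta}{\theta+1}\sqrt{\frac{2}{\pi k}} .
\end{equation}

The signal will be described by the loop-free recursion \cite{DGZ,Chen}, with degrees counted as they are seen along a link:
\begin{equation}\label{eq:a}
a_0=1,\qquad a_{t+1}=\Psi(a_t),\qquad \Psi(z)=\E\erf\big(z\sqrt{D/2p}\big).
\end{equation}
We first record the properties of $\Psi$. Poisson concentration gives $\Prob(D<k/2)\le e^{-k/8}$ and, uniformly in $z>0$,
\begin{equation}\label{eq:tail}
\Prob(D>z)=(1+o(1))\min\{1,(k/z)^{\theta/2}\}.
\end{equation}
For $z>0$ we have $\Psi(z)=\Prob(D>pZ^2/z^2)$. Hence, uniformly for $0<z\le1$ and with $z'=z\sqrt{k/p}$,
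\begin{equation}\label{eq:Psi}
\Psi(z)\sim\E\min\{1,(z'/|Z|)^\theta\}\sim
\begin{cases}
A z'^{\,\theta}, & \theta<1,\\
\sqrt{2/\pi}\,z'\ln(1/z'), & \theta=1,\\
A' z', & \theta>1,
\end{cases}
\end{equation}
where $A=\E|Z|^{-\theta}=2^{-\theta/2}\Gamma(\frac{1-\theta}{2})/\sqrt\pi$ and $A'=\sqrt{2/\pi}\,\theta/(\theta-1)$. In all three cases $\Psi(1)\to0$, and $\Psi(o(z))=o(\Psi(z))$ for $0<z\le1$. By induction $a_{t+1}=o(a_t)$. Moreover, $\Psi$ is odd and increasing, and it is concave on $[0,\infty)$. For $z\ge0$, $a>0$, real $z_1,z_2$ and any random variable $U$, this gives
\begin{equation}\label{eq:concave}
\Psi(z)\le\Psi(a)(1+z/a),\qquad |\Psi(z_1)-\Psi(z_2)|\le2\Psi(|z_1-z_2|),\qquad \|\Psi(U)\|\le2\Psi(\|U\|).
\end{equation}
We shall also use $\E\min\{1,z\sqrt{D/p}\}\le C\Psi(z)$.

We now turn to the exact dynamics. Consider a vertex with pattern vector $\xi\in\{\pm1\}^p$ and $d$ children, together with its descendants. Give it a prescribed external field $\sqrt p\,h_r$ at each time $r$. Let $Q_d^t(\sigma|\xi,h)$ be the probability that it follows the trajectory $\sigma=(\sigma_0,\dots,\sigma_t)$, and let $Q^t=\E_DQ_D^t$. At time zero this probability is $q(\sigma_0|\xi)=(1+m_0\sigma_0\xi^0)/2$.

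For a child with pattern vector $\eta$, the rescaled couplings to and from the parent are
\begin{equation}
x=\frac1{\sqrt p}\sum_\mu\xi^{\mu+1}\eta^\mu,\qquad y=\frac1{\sqrt p}\sum_\mu\eta^{\mu+1}\xi^\mu .
\end{equation}
Suppose that the parent is clamped to $\sigma$. Given $\xi$ and $\eta$, the trajectory $\tau=(\tau_0,\dots,\tau_t)$ of the child then has the law $L_0Q^t(\tau|\eta,y\sigma)+(1-L_0)Q^t(\tau|\eta,0)$. For fixed $\xi$, let $g^\sigma(\xi)/\sqrt p$ and $\Sigma^\sigma(\xi)$ be the mean and covariance of the vector $V=x\tau$. The superscript $\sigma=0$ will mean that the feedback is switched off.

By induction on time, the free parent follows $\sigma$ exactly when it starts at $\sigma_0$ and the fields in the clamped system reproduce $\sigma$. In the clamped system the subtrees are independent. This gives the trajectory recursion \cite{Hatchett,NB,KM}
\begin{equation}\label{eq:cavity}
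Q_d^{t+1}(\sigma|\xi,h)=q(\sigma_0|\xi)\,\Prob\Big[\sgn\Big(h_r+\sum_{l=1}^dV_{l,r}\Big)=\sigma_{r+1}\ \text{ for }0\le r\le t\Big],
\end{equation}
where the $V_l$ are independent copies of $V$.

Let $f_{r,d}(\xi)=\sum_\sigma\sigma_rQ_d^r(\sigma|\xi,0)$ and $f_r=\E_Df_{r,D}$. Without feedback, the mean field per input is
\begin{equation}\label{eq:g0}
g_r^0(\xi)=\sum_\mu M_r^\mu\xi^{\mu+1},\qquad M_r^\mu=\E_\eta[\eta^\mu f_r(\eta)],
\end{equation}
and $\|g_r^0\|\le1$ by Bessel's inequality. A response of the child that is linear in $y$ adds a multiple of
\begin{equation}\label{eq:G}
G(\xi)=\sqrt p\,\E_\eta[xy]=\frac1{\sqrt p}\sum_\mu\xi^{\mu+1}\xi^{\mu-1}.
\end{equation}
This is the source of the echo. The variable $G$ has mean zero, but it is the same for all children of a given neuron, so adding inputs does not average it away.

The remaining part of the response is harder to control, because the Cauchy--Schwarz inequality bounds its contribution only with the loss of a factor $\sqrt p$. The following lemma removes that factor.

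\begin{lemma}\label{lem:walsh}
Let $p\ge3$, and let $\xi,\eta$ be independent and uniform on $\{\pm1\}^p$. For every function $\Delta$,
\[
\big\|\sqrt p\,\E_\eta[x\,\Delta(\eta,y)]\big\|\le\sqrt6\,\|\Delta(\eta,y)\| .
\]
\end{lemma}

\begin{proof}
By duality it suffices to prove $\|\E[\sqrt p\,xH(\xi)\,|\,\eta,y]\|^2\le6\|H\|^2$ for every $H$. Expand $H=\sum_SH_S\xi^S$, where $\xi^S=\prod_{\mu\in S}\xi^\mu$. Put $\zeta^\mu=\eta^{\mu+1}\xi^\mu$. Then $\zeta$ is uniform and independent of $\eta$, $\sqrt p\,y=\sum_\mu\zeta^\mu$, and
\[
\sqrt p\,xH=\sum_B\zeta^B\sum_\mu H_{B\triangle\{\mu\}}\,\eta^{\mu-1}\eta^{B+1}.
\]
Conditioning on $y$ replaces $\zeta^B$ by its average over all sets of the same size $n$. These averages are orthogonal for different $n$ and have squared norm $\binom pn^{-1}$. The quantity to be bounded is therefore
\[
\sum_{n=0}^p\binom pn^{-1}\|K_n\|^2,\qquad K_n=\sum_{\mu}\sum_{|B|=n}H_{B\triangle\{\mu\}}\,\eta^{\mu-1}\eta^{B+1}.
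\]
Let $\mathcal N(\mu,B)$ be the number of pairs in $K_n$ that produce the same monomial in $\eta$ as $(\mu,B)$. Then $\|K_n\|^2\le\sum_{\mu,B}\mathcal N(\mu,B)H_{B\triangle\{\mu\}}^2$. Put $E_n=\sum_{|S|=n\pm1}H_S^2$.

For $2\le n\le p-2$, we have $\mathcal N\le p$, and each set $S$ comes from at most $p$ pairs. Hence $\|K_n\|^2\le p^2E_n\le3\binom pnE_n$. For $n=0$ and $n=p$ the monomials are distinct and $\|K_n\|^2=E_n$.

For $n=1$, write $B=\{\mu'\}$. Then $\mathcal N\le2$ unless $\mu=\mu'+2$, in which case $\mathcal N=p$. The empty set comes from $p$ pairs with $\mathcal N\le2$, and each two-element set comes from two pairs. So $\|K_1\|^2\le2pE_1$. Taking complements gives the same bound for $n=p-1$. The total is at most $3\sum_nE_n\le6\|H\|^2$.
\end{proof}

One input changes the state of a typical neuron with probability of order $k^{-1/2}$. This is also the error allowed by the Berry--Esseen theorem, so we need a sharper Gaussian approximation. We prove it by the classical smoothing method \cite{BR}.

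\begin{lemma}\label{lem:clt}
Fix $n$. Suppose that $d\to\infty$ along a sequence on which $(x,\tau)\in\mathbb R\times\{\pm1\}^n$ converges in law to a standard Gaussian and an independent uniform sign vector. Suppose also that each moment of $x$ stays bounded. Let $V_l$ be independent copies of $V=x\tau$, with covariance $\Sigma$. Then $\Sigma\to I$ and
\[
\sup_O\Big|\Prob\Big(\sum_{l\le d}V_l\in O\Big)-\Prob\big(\mathsf N(d\,\E V,d\Sigma)\in O\big)\Big|=o(d^{-1/2}).
\]
Here $\mathsf N$ is a Gaussian vector with the indicated mean and covariance, and $O$ ranges over products of open or closed half-lines.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $V-\E V$. The vector $V$ converges with all its moments. The limit is symmetric, has covariance $I$, and has characteristic function $\E_\tau e^{-(\omega\cdot\tau)^2/2}$, which is below one for $\omega\ne0$. Hence $\Sigma\to I$, the third cumulants tend to zero, and $|\varphi|$ is eventually bounded away from one on each compact set that avoids the origin. On a small fixed ball $|\omega|\le c$, we eventually have $|\varphi(\omega)|\le e^{-|\omega|^2/4}$, and each derivative of $\ln\varphi$ is bounded.

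Fix $\varepsilon>0$. Esseen's inequality \cite{Esseen} states that a real variable $X$ lies in any given interval of length $\varepsilon$ with probability at most $C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\E e^{i\omega X}|\,d\omega$. For each coordinate of $\sum V_l$ this is eventually at most $C\varepsilon d^{-1/2}$, with $C$ independent of $\varepsilon$. The same bound holds for the Gaussian. Let $\Omega$ be an independent random vector whose characteristic function $\varphi_\Omega$ is smooth and supported in the unit ball. Adding $\varepsilon\Omega$ to the sum, or to the Gaussian, changes the probability of $O$ by at most $C\varepsilon d^{-1/2}\E(1+|\Omega|)$.

After centering and division by $\sqrt d$, the characteristic functions of the two smoothed vectors differ by
\[
F(\omega)=\varphi_\Omega(\varepsilon\omega/\sqrt d)\big[\varphi(\omega/\sqrt d)^d-e^{-\omega\cdot\Sigma\omega/2}\big].
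\]
By Cauchy--Schwarz and Plancherel's theorem, the $L^1$ distance between their densities is at most $C$ times the largest $L^2(\mathbb R^n)$ norm of a derivative of $F$ of order $0,\dots,n$.

For $|\omega|\le c\sqrt d$, write the bracket as $e^{-\omega\cdot\Sigma\omega/2}(e^{\mathcal E(\omega)}-1)$. Since the third cumulants are $o(1)$, Taylor's formula bounds $\mathcal E$ and its derivatives up to order $n$ by $o(d^{-1/2})(1+|\omega|)^4$. It also gives $|\mathcal E|\le|\omega|^2/8$ if $c$ is small. This region therefore contributes $o(d^{-1/2})$. For $c\sqrt d\le|\omega|\le\sqrt d/\varepsilon$, the derivatives of $F$ are exponentially small in $d$, and beyond that they vanish. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We can now solve Eq.~(\ref{eq:cavity}) to the required accuracy. Let $\Phi_\sigma(z,\Sigma)$ be the probability that the coordinates of $\mathsf N(z,\Sigma)$ have the signs $\sigma_1,\dots,\sigma_{t+1}$. For $\Sigma$ near $I$, its first and second derivatives in $(z,\Sigma)$ are bounded uniformly in $z$. We put $\sigma_{-1}=0$. The symbol $\delta(\xi)$ will stand for a nonnegative function with $\|\delta\|=o(k^{-1/2})$. It does not depend on $d$ or $h$, and it may change from line to line.

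\begin{lemma}\label{lem:response}
In the limit (\ref{eq:regime}), the following statements hold for every $t\ge0$ and any cue.

(a) We have $\E_\xi Q^t(\sigma|\xi,0)\to2^{-t-1}$ and
\[
\Big|Q^t(\sigma|\xi,h)-Q^t(\sigma|\xi,0)-q(\sigma_0|\xi)\,2^{-t}\chi\sum_{r<t}\sigma_{r+1}h_r\Big|\le\delta(\xi)(1+|h|^2).
\]

(b) For $r\le t$, we have $|g_r^\sigma-g_r^0-b\,\sigma_{r-1}G|\le\delta$. Also $|\Sigma^\sigma-\Sigma^0|\le\delta$.

(c) There is a set of typical vectors $\xi$, of probability $1-o(1/k)$, on which $\Sigma^\sigma\to I$ and $\Sigma^0\to I$ uniformly. Uniformly in typical $\xi$, in $d\ge k/2$ and in $h$,
\begin{equation}\label{eq:gauss}
Q_d^{t+1}(\sigma|\xi,h)=q(\sigma_0|\xi)\,\Phi_\sigma\big(\sqrt{d/p}\,g^\sigma+h/\sqrt d,\ \Sigma^\sigma\big)+o(d^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Statement (a) is trivial at $t=0$. We assume (a) at time $t$, deduce (b) and (c), and then prove (a) at time $t+1$.

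Apply (a) to a child, with $h=y\sigma$. Its mean state at time $r$, given $\xi$ and $\eta$, is
\[
f_r(\eta)+b\,\sigma_{r-1}y+\Delta(\eta,y),\qquad|\Delta|\le\delta(\eta)(1+y^2).
\]
The variable $y$ is independent of $\eta$ and has bounded moments, so $\|\Delta\|=o(k^{-1/2})$. Multiply by $\sqrt p\,x$ and average over $\eta$. Equations (\ref{eq:g0}) and (\ref{eq:G}) and Lemma \ref{lem:walsh} give the first part of (b).

Next consider the change in $\E[x^2\tau_r\tau_{r'}]$ caused by the feedback, with $r\le r'$. By Cauchy--Schwarz, the error term in (a) contributes $o(k^{-1/2})$ for every $\xi$. The linear term sums to zero over $\tau$ unless $r=0<r'$. In that case it contributes $b\,m_0\sigma_{r'-1}\E_\eta[x^2y\eta^0]$. This is $O(b/\sqrt p)$, since $\eta^0$ has a coefficient of size $p^{-1/2}$ in both $x$ and $y$. Finally, the means $g_r^\sigma/\sqrt p$ are bounded by one and change by $O(b/\sqrt p)$ in norm. This proves (b).

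For (c), expand $Q^t(\tau|\eta,0)=\sum_BF_{\tau,B}\,\eta^B$. Then
\[
\E_\eta\big[e^{i\omega x}Q^t(\tau|\eta,0)\big]=\sum_BF_{\tau,B}\Big(\cos\frac\omega{\sqrt p}\Big)^{p-|B|}\Big(i\sin\frac\omega{\sqrt p}\Big)^{|B|}\xi^{B+1}.
\]
By (a), the term $B=\emptyset$ tends to $2^{-t-1}e^{-\omega^2/2}$. The sum $Y_\tau(\omega,\xi)$ of the other terms has mean square at most $\omega^2/p$. Call $\xi$ typical if
\[
\sum_\tau\int|Y_\tau(\omega,\xi)|^2e^{-\omega^2}d\omega\le\sqrt{k/p}.
\]
By Markov's inequality this fails with probability at most $C/\sqrt{kp}=o(1/k)$.

Since $Y_\tau$ is $2$-Lipschitz in $\omega$, it tends to zero pointwise along every sequence of typical vectors. Without feedback, $(x,\tau)$ therefore converges as Lemma \ref{lem:clt} requires. By (a), the feedback changes its law by $O(k^{-1/2})$ in total variation, for every $\xi$. The moments of $x$ are those of a normalized sum of independent signs. So Lemma \ref{lem:clt} applies to Eq.~(\ref{eq:cavity}) along every sequence of typical $\xi$ and $d\ge k/2$, which proves (c). Ties are covered because the lemma treats both open and closed half-lines.

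To advance (a), note that $\partial\Phi_\sigma/\partial z_r=2^{-t-1}\sqrt{2/\pi}\,\sigma_{r+1}$ at $(0,I)$. For typical $\xi$ and $d\ge k/2$, Taylor expansion of Eq.~(\ref{eq:gauss}) gives
\begin{align*}
Q_d^{t+1}(\sigma|\xi,h)-Q_d^{t+1}(\sigma|\xi,0)={}&q(\sigma_0|\xi)\,2^{-t-1}\sqrt{\frac2{\pi d}}\sum_{r\le t}\sigma_{r+1}h_r\\
&+O\big(|h|\,|g^\sigma|/\sqrt p\big)+o(k^{-1/2})(1+|h|^2).
\end{align*}
By (b), $\|g^\sigma\|=O(1)$, and $p^{-1/2}=o(k^{-1/2})$. Also $\E[\sqrt{2/\pi D};\,D\ge k/2]\sim\chi$ by Eq.~(\ref{eq:tail}). The atypical vectors and the event $D<k/2$ can be absorbed into $\delta$. Averaging over $D$ proves the inequality in (a) at time $t+1$. Equation (\ref{eq:gauss}) also gives, for typical $\xi$,
\[
|Q^{t+1}(\sigma|\xi,0)-q(\sigma_0|\xi)2^{-t-1}|\le C\Psi(|g^\sigma|)+o(1).
\]
The right side tends to zero in norm, by Eq.~(\ref{eq:concave}) and $\Psi(1)\to0$.
\end{proof}

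The lemma has two consequences. The first concerns the mean state. Put $R(\xi)=\max_\sigma|g^\sigma-g^0|$, so that $\|R\|=O(k^{-1/2})$. In Eq.~(\ref{eq:gauss}), set $h=0$ and replace $(g^\sigma,\Sigma^\sigma)$ by $(g^0,\Sigma^0)$. The Gaussian vector then no longer depends on $\sigma$, and its earlier coordinates can be summed out. For typical $\xi$ and $d\ge k/2$ we obtain
\begin{equation}\label{eq:marginal}
\Big|f_{t+1,d}-\erf\Big(g_t^0\sqrt{d/(2p\Sigma^0_{tt})}\Big)\Big|\le C\min\{1,R\sqrt{d/p}\}+\delta .
\end{equation}

The second consequence is a single-neuron process that is valid uniformly in the degree. Delete from the sum (\ref{eq:G}) the terms containing any of $\xi^0,\dots,\xi^{t+1}$, and call the result $\tilde G$. The remaining pairs $\{\mu-1,\mu+1\}$ form a forest, so the remaining terms are independent signs. Thus $\tilde G=G+O(p^{-1/2})$ is independent of $\xi^0,\dots,\xi^{t+1}$, and its distribution function tends uniformly to the standard Gaussian one.

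\begin{lemma}\label{lem:neuron}
Let $L_0>0$ and $\ell_0=m_0\xi^1$. For $1\le r\le t$, let $\ell_r$ be a linear form in $\xi^1,\dots,\xi^{r+1}$, possibly depending on $k$ and $p$, such that either

(i) $\|g_r^0-\ell_r\|=o(k^{-1/2})$, or

(ii) $\ell_r=a\xi^{r+1}$ with $a>0$, and $\|g_r^0-\ell_r\|=o(a+k^{-1/2})$.

\noindent Let $\hat Q_d(\sigma|\xi)$ be the law of the process with $s(-1)=0$, $s(0)\sim q(\cdot|\xi)$ and
\begin{equation}\label{eq:neuron}
s(r+1)=\sgn\big(\ell_r+b\,\tilde G\,s(r-1)+\sqrt{p/d}\,Z_r\big),\qquad0\le r\le t .
\end{equation}
Then $\sup_{d\ge k/2}|Q_d^{t+1}(\sigma|\xi,0)-\hat Q_d(\sigma|\xi)|$ tends to zero in norm.
\end{lemma}

\begin{proof}
We have $\hat Q_d=q\,\Phi_\sigma(\sqrt{d/p}\,\hat g^\sigma,I)$, where $\hat g_r^\sigma=\ell_r+b\,\sigma_{r-1}\tilde G$. The function $\Phi_\sigma(\cdot,I)$ is a product over coordinates, and $\sup_{c>0}|\erf(cz_1)-\erf(cz_2)|\to0$ as $z_1/z_2\to1$. By Lemma \ref{lem:response}(c), it therefore suffices to show that $g_r^\sigma/\hat g_r^\sigma\to1$ in probability.

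For $r=0$ the two are equal. In case (i) they differ by $o(b)$ in norm, while conditioning on $\xi^0,\dots,\xi^{t+1}$ gives $\Prob(|\hat g_r^\sigma|\le\varepsilon b)\le\varepsilon+o(1)$. In case (ii), pass to a subsequence. If $a\sqrt k$ is bounded, case (i) applies. If $a\sqrt k\to\infty$, both quantities are $a\xi^{r+1}+o(a)$ in norm.
\end{proof}

These results close the equations for the order parameter.

\begin{theorem}\label{th:main}
Fix $\gamma>2$, $L_0\in(0,1]$ and $t\ge1$, and let $m_0=1$. In the limit (\ref{eq:regime}), uniformly over all degrees $d\ge k/2$,
\begin{equation}\label{eq:main}
m_d(t+1)=\erf\left(\frac{a_t}{\sqrt{2\,(p/d+b^2)}}\right)+o(1),
\end{equation}
with $a_t$ given by Eq.~(\ref{eq:a}). The whole trajectory is approximated, in the sense of Lemma \ref{lem:neuron}, by Eq.~(\ref{eq:neuron}) with $\ell_r=a_r\xi^{r+1}$.
\end{theorem}

\begin{proof}
We show by induction that
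\begin{equation}\label{eq:signal}
\|f_r-a_r\xi^r\|=o(a_r+k^{-1/2}).
\end{equation}
At $r=0$ the left side vanishes. Given Eq.~(\ref{eq:signal}), Bessel's inequality yields $\|g_r^0-a_r\xi^{r+1}\|=o(a_r+k^{-1/2})$. Average Eq.~(\ref{eq:marginal}) over $D$, and use Eq.~(\ref{eq:concave}) and $\Sigma_{rr}^0\to1$. This gives
\[
\|f_{r+1}-a_{r+1}\xi^{r+1}\|\le C\Psi(o(a_r))+C\Psi(k^{-1/2})+o(k^{-1/2}).
\]
The first term is $o(a_{r+1})$. So is the second, along subsequences with $a_r\sqrt k\to\infty$. Along subsequences with $a_r\sqrt k$ bounded,
\[
\Psi(k^{-1/2})\le\frac{a_{r+1}}{a_r}\,(a_r+k^{-1/2})=o(k^{-1/2}).
\]
This proves Eq.~(\ref{eq:signal}), so Lemma \ref{lem:neuron} applies with $\ell_r=a_r\xi^{r+1}$.

In Eq.~(\ref{eq:neuron}), the variables $\xi^{t+1}$ and $Z_t$ are independent of each other and of $(\tilde G,s(t-1))$, and $s(t-1)=\pm1$. Averaging over $\xi^{t+1}$ and using the symmetry of $Z_t$, we find
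\[
\E[\xi^{t+1}s(t+1)]=\Prob\big(|b\tilde G+\sqrt{p/d}\,Z_t|<a_t\big).
\]
Replacing $\tilde G$ by a standard Gaussian costs $o(1)$ uniformly in $d$, and gives Eq.~(\ref{eq:main}).
\end{proof}

In particular, no degree gives an overlap asymptotically above $\erf(a_t/\sqrt2\,b)$. The echo is comparable to the ordinary crosstalk only for $d\gtrsim pk$, which is why it plays no role when the degree distribution is narrow.

We now apply the theory to particular topologies, beginning with the loop-free case $L_0=0$. It serves as the point of comparison, and it follows from the argument of Derrida, Gardner and Zippelius \cite{DGZ}.

\begin{proposition}\label{prop:free}
Let $L_0=0$ and $2<\gamma<5/2$. For every fixed $k$, $p$ and $m_0>0$, we have $\inf_{t\ge1}m_d(t)\to1$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Suppose that, for a child, $\eta^t\tau_t$ is independent of $\eta$ and has mean $M(t)>0$. This holds at $t=0$. Then $\xi^{t+1}$ times the field of the parent is a sum of $dp$ independent signs. Of these, $d$ have mean $M(t)$ and the rest are unbiased. The law of the sum does not depend on $\xi$, so the independence propagates to time $t+1$.

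Comparison with an unbiased sum gives $m_d(t+1)\ge0$, and Hoeffding's inequality gives $m_d(t+1)\ge1-2e^{-dM(t)^2/2p}$. Hence
\[
M(t+1)\ge\tfrac12\Prob\big(D\ge3p/M(t)^2\big)\ge cM(t)^\theta
\]
for some $c=c(k,p,\gamma)>0$. Since $\theta<1$, it follows that $M(t)\ge\min\{m_0,c^{1/(1-\theta)}\}$ for all $t$. The Hoeffding bound now gives the claim.
\end{proof}

The loop-free capacity of the hubs is thus infinite. Any fixed fraction of reciprocated links changes this conclusion. For a perfect cue, define the $t$-step capacity $p_t$ as the supremum of those $p$ for which $m_d(t+1)\ge1/2$ for at least one degree $d\ge k/2$.

\begin{corollary}\label{cor:cap}
Fix $L_0\in(0,1]$ and $t\ge1$, and let $z_0\approx0.674$ solve $\erf(z_0/\sqrt2)=1/2$. As $k\to\infty$,
\begin{equation}\label{eq:pt}
p_t\sim
\begin{cases}
A^{2/\theta}\,k\,(z_0b)^{-2/S_t},\quad S_t=\theta+\theta^2+\dots+\theta^t, & 2<\gamma<5/2,\\[2pt]
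A'^2\,k\,(z_0b)^{-2/t}, & \gamma>5/2 .
\end{cases}
\end{equation}
Now let $2<\gamma<5/2$, $m_0=1$ and $p\sim k^\kappa$ with $\kappa>1$. If $\kappa\le1/(2\gamma-4)$, then $\inf_{d\ge pk}m_d(t+1)\to1$ for every fixed $t\ge1$. If $\kappa>1/(2\gamma-4)$, then $\sup_{d\ge k/2}|m_d(t+1)|\to0$ for every fixed $t$ large enough that $(\kappa-1)S_t>1$.
\end{corollary}

\begin{proof}
Iterating Eq.~(\ref{eq:Psi}) gives $a_t\sim(A^{2/\theta}k/p)^{S_t/2}$ for $\theta<1$ and $a_t\sim(A'^2k/p)^{t/2}$ for $\theta>1$. By Theorem \ref{th:main}, $\sup_dm_d(t+1)=\erf(a_t/\sqrt2\,b)+o(1)$. This is eventually below $1/2$ along every sequence on which $p$ exceeds the right side of Eq.~(\ref{eq:pt}) by a factor of at least $1+\varepsilon$. It is eventually above $1/2$ when $p$ is asymptotic to $1-\varepsilon$ times that value. This proves Eq.~(\ref{eq:pt}).

For $p\sim k^\kappa$ and $\theta<1$, the ratio $a_t/b$ is of order $k^{[1-(\kappa-1)S_t]/2}$. The sums $S_t$ increase strictly to $\theta/(1-\theta)$, and the remaining claims follow from Eq.~(\ref{eq:main}).
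\end{proof}

For an undirected network with $\gamma=9/4$, for example, the successive capacities grow as $k^3,k^{7/3},k^{15/7},\dots$, and the exponents tend to $2$. Equation (\ref{eq:neuron}) also shows how recall fails. Once $a_t\ll b$, a hub with $d\gg pk$ obeys $s(t+1)=\sgn(G)\,s(t-1)$ with probability tending to one. It repeats its own past every two or four steps and no longer follows the sequence.

For $2<\gamma<5/2$, the limiting exponent has a simple meaning. The stationary overlap of the loop-free recursion is asymptotic to $a_*=[A(k/p)^{\theta/2}]^{1/(1-\theta)}$. It equals the echo strength $b$ at the load
\begin{equation}\label{eq:pstar}
p_*=A^{2/\theta}\,k\,b^{-2(1-\theta)/\theta}\ \propto\ k^{1/(2\gamma-4)}\,L_0^{-(5-2\gamma)/(\gamma-2)} .
\end{equation}
To see what happens at this load, we start the network on the scale of $a_*$.

\begin{theorem}\label{th:window}
Fix $2<\gamma<5/2$, $L_0\in(0,1]$, $\lambda>0$ and $\nu\ge1$. Let $k\to\infty$ with $p/p_*\to\lambda$ and $m_0=\nu a_*$. Put $\rho=\lim b/a_*=\lambda^{\theta/(2-2\theta)}$.

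(a) There is $\lambda_0>0$, depending only on $\gamma$, such that for $\lambda\le\lambda_0$ and every $t\ge1$,
\[
\liminf_{k\to\infty}\ \inf_{d\ge p/b^2}m_d(t)\ \ge\ 1-\frac{18\rho^2}{(1-\theta)^2}\ \ge\ \frac12 .
\]

(b) For every $\lambda$ and every $t\ge1$,
\[
\limsup_{k\to\infty}\ \sup_{d\ge k/2}|m_d(t+1)|\ \le\ \frac{2\nu^\theta}{\rho}\,\big(2\lambda^{-\theta/2}\big)^{t-1}.
\]
In particular, for $\lambda>4^{1/\theta}$ the limiting overlap decays exponentially in time, uniformly in the degree.
\end{theorem}

\begin{proof}
We first identify the limiting dynamics. Let $e_t$ be the unit vector in direction $t$, and let $\mathcal G$ be a further independent standard Gaussian. On $v>0$ take the measure $n(dv)=A^{-1}\theta v^{\theta-1}dv$. By the definition of $A$,
\begin{equation}\label{eq:phi}
\int\erf\big(z/\sqrt2\,v\big)\,n(dv)=\phi(z),\qquad\phi(z)=\sgn(z)|z|^\theta .
\end{equation}
Start from $u_0=\nu e_0$, $s(-1)=0$ and an independent unbiased $s(0)$. Define $U_t=\sum_{\mu=0}^tu_t^\mu\xi^{\mu+1}$ and
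\begin{equation}\label{eq:limit}
s(t+1)=\sgn\big(U_t+\rho\,\mathcal G\,s(t-1)+vZ_t\big),\qquad u_{t+1}^\mu=\int\E[\xi^\mu s(t+1)]\,n(dv),
\end{equation}
for $0\le\mu\le t+1$. The other components of $u_{t+1}$ are zero. The integrand is bounded and is $O(1/v)$ for large $v$, so the integral converges.

We claim that $|M_t/a_*-u_t|\to0$ for each $t$. This is exact at $t=0$. Assume it up to time $t$. Since $a_*$ is of order $k^{-1/2}$, Lemma \ref{lem:neuron} applies with $\ell_r=a_*U_r$, by case (i). Put $v=\sqrt{p/D}/a_*$. By Eq.~(\ref{eq:tail}), $\Prob(v<z)/a_*\to z^\theta/A$ for each $z>0$, and eventually $\Prob(v<z)/a_*\le2z^\theta/A$ for all $z>0$. We split the average $f_{t+1}=\E_Df_{t+1,D}$ at a fixed value $v_0$.

For $v>v_0$ we use Eq.~(\ref{eq:marginal}) and $\|g_t^0\|+\|R\|=O(a_*)$. The contribution has norm at most
\[
C\,\E[v^{-1};v>v_0]+o(a_*)\le Ca_*v_0^{\theta-1}+o(a_*).
\]

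The event $v\le v_0$ has probability $O(a_*)$. On this event Lemma \ref{lem:neuron} lets us replace $f_{t+1,D}$ by the mean of the process (\ref{eq:neuron}), at a total cost $o(a_*)$ in norm. That mean is unchanged when all coordinates other than $\xi^0,\dots,\xi^{t+1}$ are reversed together. It is therefore uncorrelated with each of those other coordinates. Its correlations with $\xi^0,\dots,\xi^{t+1}$ are bounded, and they converge to those of Eq.~(\ref{eq:limit}) locally uniformly in $v>0$. Bessel's inequality and the limit $v_0\to\infty$ prove the claim at time $t+1$. Consequently Lemma \ref{lem:neuron} applies with $\ell_r=a_*U_r$ at every fixed time.

To prove (a), put $\nu_t=\nu^{\theta^t}\ge1$ and $\epsilon_t=|u_t/\nu_t-e_t|$, so that $\epsilon_0=0$. By Eq.~(\ref{eq:phi}), the function
\[
F=\int\E[s(t+1)\,|\,\xi,\mathcal G]\,n(dv)
\]
lies between $\phi(U_t-\rho|\mathcal G|)$ and $\phi(U_t+\rho|\mathcal G|)$. There is a constant $C_\theta$ such that $|\phi(1+z)-1|\le\theta|z|+C_\theta z^2$ for all real $z$. Since $\phi$ is odd and homogeneous,
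\[
|F/\nu_{t+1}-\xi^{t+1}|\le\theta X+C_\theta X^2,\qquad X=|U_t/\nu_t-\xi^{t+1}|+\rho|\mathcal G| .
\]
For a Gaussian, and for a linear form in independent signs, the fourth moment is at most three times the squared variance. Bessel's inequality therefore gives
\[
\epsilon_{t+1}\le\theta(\epsilon_t+\rho)+\sqrt3\,C_\theta(\epsilon_t+\rho)^2 .
\]
Let $K=(1+\theta)/(1-\theta)$, and suppose that $\sqrt3\,C_\theta(K+1)\rho\le(1-\theta)/2$. Induction then gives $\epsilon_t\le K\rho$ for all $t$.

For $d\ge p/b^2$, the process (\ref{eq:neuron}) can have $s(t+1)\ne\xi^{t+1}$ only if
\[
|U_t/\nu_t-\xi^{t+1}|+(b/a_*)(|\tilde G|+|Z_t|)\ge1 .
\]
By Chebyshev's inequality this has probability at most $(K+2)^2\rho^2+o(1)$. Since $K+2\le3/(1-\theta)$, statement (a) follows for small enough $\lambda_0$.

To prove (b), note that $u_1^1=\nu^\theta$. For $t\ge1$, suppose that $u_t^t\ge0$ and write $U_t=u_t^t\xi^{t+1}+B$. Neither $B$ nor $s(t-1)$ depends on $\xi^{t+1}$. A union bound over the two values of $s(t-1)$ gives
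\begin{equation}\label{eq:decay}
\E[\xi^{t+1}s(t+1)]=\Prob\big(|B+\rho\,\mathcal Gs(t-1)+vZ_t|<u_t^t\big)\le\frac{2\sqrt{2/\pi}\;u_t^t}{\sqrt{\rho^2+v^2}} .
\end{equation}
A beta integral yields
\[
\sqrt{\frac2\pi}\int\frac{n(dv)}{\sqrt{\rho^2+v^2}}=\sqrt{\frac2\pi}\;2^{\theta/2}\,\Gamma(1+\theta/2)\,\rho^{\theta-1}\le\rho^{\theta-1}=\lambda^{-\theta/2}.
\]
The inequality holds because the prefactor is log-convex in $\theta$, with values $\sqrt{2/\pi}$ at $\theta=0$ and $1$ at $\theta=1$. Hence $0\le u_t^t\le\nu^\theta(2\lambda^{-\theta/2})^{t-1}$.

Finally, apply the argument of Eq.~(\ref{eq:decay}) to the process (\ref{eq:neuron}), conditioning on $B$ and $Z_t$ after the union bound. It gives $|m_d(t+1)|\le2u_t^t/\rho+o(1)$ uniformly in $d\ge k/2$. This proves (b).
\end{proof}

It is useful to compare the echo with the self-interaction of the Hopfield model. There the two couplings on a link coincide, so $G$ in Eq.~(\ref{eq:G}) is replaced by $\sqrt p$, and the reaction has the same sign at every neuron. For sequences the reaction is smaller by a factor $p^{-1/2}$ and has a random sign. It therefore drops out of theories that keep only its average \cite{DCS,Theumann}. On SF networks with $\gamma<5/2$, its fluctuation from neuron to neuron sets the capacity.

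Our examples also limit any extension of the loopiness description \cite{ZC} to SF networks. For different $L_0$ they have the same in-degree and out-degree distributions, and almost no neuron lies on a short loop of three or more edges. Yet for $2<\gamma<5/2$ and large $k$, the capacity of their hubs is infinite at $L_0=0$ and finite at $L_0>0$. A theory of such networks must therefore include the loops of two edges.

We close with the restrictions on these results. They concern zero temperature and graphs whose link probabilities factorize. Since $p\gg k$, recall is carried by the hubs, which are a vanishing fraction of the neurons. For $L_0>0$ the limits are taken in the order $N$, $k$, $t$, so we do not control a full passage through the $p$ patterns. From a perfect cue we have obtained every $t$-step capacity and the limiting exponent, while the constant-factor threshold of Theorem \ref{th:window} is proved only for the cues $m_0=\nu a_*$. Whether a single critical value of $\lambda$ separates the two regimes of that theorem remains open.

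\end{document}
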